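\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\argmin}{\mathop{\rm arg\,min}}
\newcommand{\cn}[1]{\text{\textcircled{\scriptsize #1}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{The Limits of Fully Implicit Online Learning for Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An implicit update treats the loss and the regularizer exactly, so it might profit from curvature that a gradient step ignores. We determine how far this is true for fully implicit online learning (FIOL) with the square loss, where second-order methods have $O(d\log T)$ regret. Without a regularizer, unconstrained FIOL has regret at least $\sqrt T/4018$ already in the plane. This holds for every mirror map and every step-size rule, even if both are designed for the horizon. The bound extends to the logistic and exponential losses, and it becomes $\Omega(\sqrt{T\log d})$ on the simplex. With the Euclidean divergence and a norm regularizer of small weight, we show that the modulus of convexity of the norm determines the best regret of FIOL up to a factor $\log T$. For the $\ell_p$ norm, this regret is $\Theta(\sqrt T)$ if $p\in\{1,\infty\}$, $\Theta(T^{(p-2)/(2p-2)})$ if $2<p<\infty$, and $O(\log T)$ if $1<p\le2$.
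\end{abstract}

\section{Introduction}

Implicit online algorithms \cite{crammer,kulis,mcmahan} take a proximal step on the current loss in place of a gradient step. Song, Liu, Liu, Jiang and Zhang \cite{song} study the version that linearizes neither the loss nor the regularizer, and call it fully implicit online learning (FIOL). For an arbitrary Bregman divergence they prove $O(\sqrt T)$ regret, and $O(\log T)$ regret under strong convexity. From each bound they subtract a nonnegative gain due to exact minimization. Their stability analysis and experiments concern losses that lie between the two cases. For example, $\frac12(x_t^Tw-y_t)^2$ is strongly convex in the prediction $x_t^Tw$ but not in $w$. Second-order methods have $O(d\log T)$ regret on this loss \cite{vovk,azoury,hazan}. We ask whether some divergence and some step sizes make the gain large enough for FIOL to do the same.

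The earlier results known to us do not answer this question. Campolongo and Orabona \cite{campolongo} and Chen and Orabona \cite{chen} show that implicit updates help when the losses vary slowly. The usual argument that they cannot help in the worst case uses linear losses, which have no curvature to exploit. For the square loss, the lower bounds that hold for all algorithms \cite{clw,kw,gy} can reach $\sqrt T$ only if the dimension or the scale of the data grows with $T$. The algorithm-specific bounds of \cite{streeter,derezinski} concern gradient descent and related Euclidean methods, and also use many dimensions. None of these excludes a well-chosen mirror map in fixed dimension. For Lipschitz convex losses, a nearly optimal mirror map always exists \cite{srebro}.

This paper gives three results. First, without a regularizer, no mirror map and no step-size rule beats $\sqrt T$ in any dimension $d\ge2$. The constant is absolute, and the mirror map needs no smoothness or conditioning. The cause is the feature that makes FIOL cheap to compute in \cite[Section 3]{song}: each update is described by one dual scalar. Second, a short segment on which the regularizer is nearly constant forces large regret on Euclidean FIOL, for all step sizes. In particular, $\sqrt T$ cannot be improved for the online lasso, the main application in \cite{song}. Third, for norm regularizers such segments are essentially the only obstruction. We give step sizes that match the lower bound up to a factor $\log T$, and up to a constant when the rate is a positive power of $T$.

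The third result is related to fast rates on curved feasible sets \cite{huang,tsuchiya}. The exponent $(p-2)/(2p-2)$ appears in \cite{tsuchiya}. Those rates assume a nonzero average gradient, whereas we assume only bounded data. Garber \cite{garber} obtains logarithmic regret for gradient descent without strong convexity, on polytopes and under a structural condition on the losses.

\section{Theory}

\begin{table}[t]
\centering
\caption{Worst-case regret for the square loss with bounded data. The last three rows use the Euclidean divergence, with $d\ge2$ and a small regularization weight held fixed.}\label{tb}
\smallskip
\begin{tabular}{lll}
\hline
Setting & General convex bound & Best FIOL (\textbf{this paper})\\
\hline
$r=0$, best $\psi$, comparator in a ball & $O(\sqrt T)$ & $\Theta(\sqrt T)$\\
$r=0$, best $\psi$, comparator in the simplex & $O(\sqrt{T\log d})$ & $\Theta(\sqrt{T\log d})$, $4\le d\le4^T$\\
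$r$ a norm that is not strictly convex & $O(\sqrt T)$ & $\Theta(\sqrt T)$\\
$r\propto\|\cdot\|_p$, $2<p<\infty$ & $O(\sqrt T)$ & $\Theta(T^{(p-2)/(2p-2)})$\\
$r\propto\|\cdot\|_p$, $1<p\le2$ & $O(\sqrt T)$ & $O(\log T)$\\
\hline
\end{tabular}
\end{table}

We write $\|\cdot\|$ for the Euclidean norm and $B_\psi(w,v)=\psi(w)-\psi(v)-\langle\nabla\psi(v),w-v\rangle$ for the Bregman divergence of a mirror map $\psi$. In round $t$ the learner holds a point $w_t$ in a closed convex set $\Omega\subseteq\R^d$ and receives an example $(x_t,y_t)$. It pays $F_t(w_t)$, where $F_t=f_t+r$ and $r\ge0$ is a convex regularizer. Unless stated otherwise,
\[
d\ge2,\qquad f_t(w)=\tfrac12(x_t^Tw-y_t)^2,\qquad \|x_t\|\le1,\qquad |y_t|\le1 .
\]
Up to a rescaling of the step size $\eta_t>0$, the FIOL update of \cite{song} is
\begin{equation}\label{eq:fiol}
w_{t+1}=\argmin_{w\in\Omega}\Big\{f_t(w)+r(w)+\frac1{\eta_t}B_\psi(w,w_t)\Big\}.
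\end{equation}
The regret against $u$ is $R_T(u)=\sum_{t=1}^T(F_t(w_t)-F_t(u))$, and $R_T=\sup_{u\in\Omega}R_T(u)$.

We say that the adversary can \emph{force} an inequality if it has a strategy, choosing each example from the iterates so far, that guarantees the inequality whatever steps the learner takes. The step in round $t$ may thus depend on $T$, on all past examples and on the current one. For a deterministic learner, the strategy produces one fixed bad sequence.

Table~\ref{tb} summarizes the results. They should be compared with the following bound, for a divergence that changes with the data. It is the standard second-order argument \cite{azoury,hazan}, which we record in order to include the regularizer.

\begin{proposition}\label{prop:newton}
Let $d\ge1$ and $\Omega=\{w:\|w\|\le D\}$. In round $t$, apply Eq.~\eqref{eq:fiol} with $\eta_t=1$ and $\psi(w)=\frac12w^TM_tw$, where $M_t=I+\sum_{s<t}x_sx_s^T$. Then for all $u\in\Omega$,
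\[
R_T(u)\le\tfrac12\|u-w_1\|^2+r(w_1)+\tfrac12(D+1)^2\,d\log(1+T/d).
\]
\end{proposition}

In the rest of this section $r=0$. Fix a set $\Theta\subseteq\R^d$ and a \emph{link} $m:\Theta\to\R^d$ that is monotone, i.e., $\langle m(\theta)-m(\theta'),\theta-\theta'\rangle\ge0$ on $\Theta$. A \emph{scalar mirror method} starts at any $\theta_1\in\Theta$ and plays
\begin{equation}\label{eq:scalar}
w_t=m(\theta_t),\qquad\theta_{t+1}=\theta_t+\beta_tx_t\in\Theta,
\end{equation}
where $\beta_t\in\R$ is arbitrary.

FIOL on $\R^d$ has this form for every differentiable strictly convex $\psi$. Indeed, take $m=(\nabla\psi)^{-1}$ and note that every subgradient of $f_t$ is a multiple of $x_t$. The same holds for Legendre mirror maps on their domains, for the entropy on the simplex, and for lazy projections. The form \eqref{eq:scalar} also covers explicit mirror descent, passive-aggressive updates \cite{crammer} and importance-weight-aware updates \cite{kl}.

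The lower bound rests on two lemmas. The first uses the geometry that is familiar from the slow convergence of alternating projections between nearly parallel lines. It gains order $\epsilon$ in any prescribed direction while conceding only order $\epsilon^2$ in distance.

\begin{lemma}\label{lem:step}
Let $\theta,p,v\in\R^d$ with $\theta\ne p$, and let $0<\epsilon\le1/\sqrt2$. There is a unit vector $x$ such that $x^Tv\ge\epsilon\|v\|$ and
\[
\|\theta+\beta x-p\|^2\ge(1-\epsilon^2)\|\theta-p\|^2\qquad\text{for all }\beta\in\R .
\]
\end{lemma}

Lemma~\ref{lem:step} keeps the dual iterate outside a ball for about $1/\epsilon^2$ rounds. To cause regret, we must keep the \emph{primal} iterate away from the comparator, and an arbitrary link may distort distances without limit. The second lemma shows that monotonicity alone provides two suitable points at an absolute scale. Define
\[
S(u)=\{\theta\in\Theta:\|m(\theta)-u\|\le1/20\}.
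\]

\begin{lemma}\label{lem:sep}
For every monotone link there are $u,u',p\in\R^d$ and $\rho\ge0$ such that $\|u\|,\|u'\|\le\frac12$ and
\[
\|\theta-p\|^2\le\rho^2\quad\text{on }S(u),\qquad\qquad\|\theta-p\|^2>\tfrac65\rho^2\quad\text{on }S(u').
\]
\end{lemma}

The adversary first pushes the learner toward $u'$. A learner that follows slowly has large regret against $u'$. A learner that follows quickly can then be kept out of $S(u)$ until the end, and has large regret against $u$. This gives Theorem~\ref{thm:mirror}.

\begin{theorem}\label{thm:mirror}
Let $f_t(w)=\phi(x_t^Tw)$, where $\phi:\R\to\R$ is convex and has a subgradient $-g<0$ at $\frac12$. Put $\Gamma=\phi(-\frac12)-\phi(\frac12)$. For every $T\ge1$, $d\ge2$ and scalar mirror method, the adversary can force, using unit vectors $x_t$,
\[
\max_{\|u\|\le1/2}R_T(u)\ge c_\phi\sqrt T,\qquad c_\phi=\frac{g^2}{49(g+20\Gamma)} .
\]
\end{theorem}

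The hypothesis holds for the square, logistic and exponential losses with all labels equal to $1$. For the square loss, $g=\frac12$ and $\Gamma=1$, so $c_\phi=1/4018$. Since $c_\phi$ does not depend on $m$, the link may be chosen with knowledge of $T$. The condition $d\ge2$ is necessary, because for $d=1$ and $r=0$ the algorithm of Proposition~\ref{prop:newton} is itself a scalar mirror method.

Because the theorem holds for every link and starting point, it can be applied repeatedly in different planes.

\begin{corollary}\label{cor:simplex}
Let $\phi$ be as above, $d\ge4$ and $k=\min\{T,\lfloor\log_4d\rfloor\}$. Against every scalar mirror method, the adversary can force $R_T(u)\ge c_\phi\sqrt{kT/2}$ for some $u$ in the probability simplex, using features with $\|x_t\|_\infty\le1$.
\end{corollary}

This matches the $O(\sqrt{T\log d})$ bound of exponentiated gradient \cite{kw}. Kivinen and Warmuth asked whether the $\log d$ in their square-loss bounds can be removed, and Gerchinovitz and Yu \cite{gy} reduce it with other forecasters. By Corollary~\ref{cor:simplex}, no change of mirror map or step sizes reduces it.

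\subsection{The Euclidean constant and projections}

For the identity link we can give the exact value of the game. The upper bound below is due to Cesa-Bianchi, Long and Warmuth \cite{clw}. Our addition is that it is attained in the plane with uniformly bounded noise.

\begin{proposition}\label{prop:exact}
Let $U,E>0$. Consider all data and comparators with $\|x_t\|\le1$, $\|u\|\le U$ and $|y_t-x_t^Tu|\le E$, with no other bound on $y_t$. Among deterministic methods with $w_1=0$ and $w_{t+1}\in w_t+\R x_t$, the smallest worst-case value of $R_T(u)$ is exactly $UE\sqrt T+U^2/2$. Both gradient descent and FIOL attain it.
\end{proposition}

A projection onto $\Omega$ can break the form \eqref{eq:scalar}. The rate survives, although our constant then depends on the mirror map.

\begin{proposition}\label{prop:proj}
Let $\phi$ be as in Theorem~\ref{thm:mirror}, and let $\psi$ be continuously differentiable and strongly convex on $\Omega$. Let $u\ne w_1$ be an interior point of $\Omega$ with $\|u\|\le\frac12$. There is $c>0$ such that, for every $T$, the adversary can force $R_T(u)\ge c\sqrt T$ against Eq.~\eqref{eq:fiol}.
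\end{proposition}

\section{Regularization}

A regularizer lets the iterate leave the line through $x_t$, so it needs a separate analysis. We use the setting of \cite[Section 3]{song}, namely $\Omega=\R^d$ and $\psi=\frac12\|\cdot\|^2$, with the square loss and $w_1=0$. The update is
\begin{equation}\label{eq:euclid}
w_{t+1}=w_t+\eta_t(\xi_tx_t-h_t),\qquad\xi_t=y_t-x_t^Tw_{t+1},\qquad h_t\in\partial r(w_{t+1}).
\end{equation}
Let $r$ be a norm with $\lambda_0\|w\|\le r(w)\le\lambda\|w\|$, where $\lambda_0>0$. Its modulus of convexity is
\[
\omega(s)=\min\Big\{1-r\Big(\frac{v+v'}2\Big):r(v)=r(v')=1,\ r(v-v')\ge s\Big\},\qquad0\le s\le2 .
\]
With the convention $s^2/0=\infty$, define
\begin{equation}\label{eq:Q}
Q(t)=\sup_{0<s\le2}\min\Big\{s\sqrt t,\ \frac{s^2}{\omega(s)}\Big\}.
\end{equation}
Then $1\le Q(t)\le2\sqrt t$, the function $Q(t)$ is nondecreasing, and $Q(t)/\sqrt t$ is nonincreasing. For each $s$, one of the two terms in the minimum is at most $Q(t)$. Hence
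\begin{equation}\label{eq:Qs}
s^2\le Q(t)\,\omega(s)+Q(t)^2/t\qquad(0\le s\le2).
\end{equation}

\begin{theorem}\label{thm:norm}
(a) If $\lambda\le1/40$, then for every $T$ the adversary can force
\[
R_T\ge\frac{\lambda_0}{10^4\lambda}\,Q(T).
\]
(b) For any $\lambda$, there are step sizes, independent of the data and of $T$, such that for all data and all $T$,
\[
R_T\le C\sum_{t=1}^T\frac{Q(t)}t\le C\,Q(T)(1+\log T).
\]
The constant $C$ depends only on $\lambda_0$ and $\lambda$.
\end{theorem}

Some restriction on the weight is needed in (a), since for $\lambda_0\ge1$ the point $0$ minimizes every $F_t$.

If $r$ is not strictly convex, then $\omega(s)=0$ for some $s>0$, so $Q(t)=\Theta(\sqrt t)$. This covers the lasso, the group lasso with at least two groups, and the $\ell_\infty$ penalty. If $r$ is strictly convex, then $Q(t)\le\max\{s\sqrt t,4/\omega(s)\}$ for every $s>0$, so $Q(t)=o(\sqrt t)$. Thus, for $\lambda\le1/40$, \emph{FIOL can achieve $o(\sqrt T)$ regret if and only if the norm is strictly convex}.

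For the $\ell_p$ norm with $1<p<\infty$, it is known that $\omega(s)=\Theta(s^{\max\{2,p\}})$ \cite{hanner}. So $Q(t)=\Theta(t^{(p-2)/(2p-2)})$ for $p>2$, and $Q$ is bounded for $p\le2$. This gives the last two rows of Table~\ref{tb}. For $r=\lambda\|\cdot\|$ the $O(\log T)$ bound does not depend on $d$. It is not a case of \cite[Theorem 2]{song}, because $F_t$ is affine on every ray from the origin orthogonal to $x_t$.

\subsection{The lower bound}

Part (a) follows from a statement that holds for any convex regularizer with a small Lipschitz constant.

\begin{lemma}\label{lem:flat}
Let $r$ be convex and $\frac1{40}$-Lipschitz. Suppose that $r$ varies by at most $\mu$ on a segment of length $20\rho>0$ contained in $\{w:\|w\|\le1/6\}$. For every integer $1\le n\le T$ with $12\mu\sqrt n\le\rho$, the adversary can force $R_T\ge\rho\sqrt n/4$ against Eq.~\eqref{eq:euclid}.
\end{lemma}

The difficulty is that $h_t$ depends on the step size, so the adversary does not control the direction of the update. The proof keeps the learner outside a ball centered on the segment and places the comparator off center. The offset yields regret proportional to the learner's distance from the line of the segment. This pays for the tilt of $x_t$ that is needed to cancel $h_t$.

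\subsection{The upper bound}

A norm has no curvature in the radial direction, and the adversary can choose $x_t$ so that the loss has none either. In such a round, however, the regularizer shrinks the iterate at a definite speed. We record this motion with a cubic potential. Let $u$ minimize $\sum_{t\le T}F_t$, let $g_t=h_t-\xi_tx_t\in\partial F_t(w_{t+1})$, and put
\[
V_t=\|w_t-u\|^2,\qquad H_t=\tfrac13(\|w_t\|-\|u\|)^3,\qquad E_t=F_t(u)-F_t(w_{t+1})-g_t^T(u-w_{t+1})\ge0 .
\]

\begin{lemma}\label{lem:cubic}
Let $D=1/(2\lambda_0)$ and $G=D+1+\lambda$. For any step sizes, $\|u\|,\|w_t\|\le D$ and $\|g_t\|\le G$. Moreover, there is $K>0$, depending only on $\lambda_0$ and $\lambda$, such that
\begin{equation}\label{eq:cubic}
V_{t+1}\le\frac4{\lambda_0}\cdot\frac{H_t-H_{t+1}}{\eta_t}+K\Big(\eta_t+Q(t)E_t+\frac{Q(t)^2}t\Big).
\end{equation}
\end{lemma}

Strong convexity would give $V_{t+1}=O(E_t)$ in each round. Eq.~\eqref{eq:cubic} is an amortized substitute, with curvature of order $1/Q(t)$. As in \cite{bhr}, we then take $1/\eta_t$ to be the accumulated curvature.

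\section{Conclusion}

Exact minimization does not improve the $\sqrt T$ rate for unregularized least squares, whichever mirror map and step sizes are used. With a norm regularizer the rate can improve, and the modulus of convexity of the norm says by how much. Our lower bounds do not cover links that change during the run, or randomized step sizes against an adversary that cannot see the iterates. It also remains open whether Theorem~\ref{thm:norm}(a) holds uniformly over all mirror maps, as Theorem~\ref{thm:mirror} does.

\clearpage
\appendix

\begin{proof}[Proof of Proposition~\ref{prop:newton}]
Write $\|v\|_M^2=v^TMv$, $\Delta=w_{t+1}-w_t$ and $e_t=y_t-x_t^Tw_t$. The objective in round $t$ is $1$-strongly convex in $\|\cdot\|_{M_{t+1}}$, so
\[
F_t(w_{t+1})+\tfrac12\|\Delta\|_{M_t}^2+\tfrac12\|u-w_{t+1}\|_{M_{t+1}}^2\le F_t(u)+\tfrac12\|u-w_t\|_{M_t}^2 .
\]
In addition,
\begin{align*}
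f_t(w_t)-f_t(w_{t+1})-\tfrac12\|\Delta\|_{M_t}^2&=e_tx_t^T\Delta-\tfrac12\|\Delta\|_{M_{t+1}}^2\\
&\le\tfrac12e_t^2\,x_t^TM_{t+1}^{-1}x_t\le\tfrac12(D+1)^2\log\frac{\det M_{t+1}}{\det M_t},
\end{align*}
where we used $x_t^TM_{t+1}^{-1}x_t=1-\det M_t/\det M_{t+1}$. Add the two inequalities and sum over $t$. The result follows from $r\ge0$ and $\det M_{T+1}\le(1+T/d)^d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Let $e=(\theta-p)/\|\theta-p\|$. Since $d\ge2$, we can write $v=v_1e+v_2\tau$, where $\tau\perp e$ is a unit vector and $v_2\ge0$. Take $x=\pm\epsilon e+\sqrt{1-\epsilon^2}\,\tau$, with the sign chosen so that $\pm v_1\ge0$. Then $x^Tv\ge\epsilon(|v_1|+v_2)\ge\epsilon\|v\|$. The minimum of $\|\theta+\beta x-p\|^2$ over $\beta$ is $(1-(x^Te)^2)\|\theta-p\|^2$, and $(x^Te)^2=\epsilon^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
Put $\kappa=1/20$. If $S(v)$ is empty for some $\|v\|\le\frac12$, take $u=u'=v$. So assume that all these sets are nonempty. Translating the dual variable, or multiplying it by a positive number, affects neither monotonicity nor the conclusion. We may therefore assume $0\in S(0)$.

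Let $\theta_0\in\Theta$, let $e$ be a unit vector, let $k>1$, and let $\theta\in S(m(\theta_0)+k\kappa e)$. Monotonicity gives $0\le k\kappa\langle\theta-\theta_0,e\rangle+\kappa\|\theta-\theta_0\|$, that is,
\begin{equation}\label{eq:cone}
\langle\theta-\theta_0,e\rangle\ge-\|\theta-\theta_0\|/k .
\end{equation}
Consequently, for every $P\ge0$,
\begin{equation}\label{eq:out}
\|\theta-\theta_0+Pe\|^2\ge P^2-\tfrac{2P}k\|\theta-\theta_0\|+\|\theta-\theta_0\|^2\ge(1-k^{-2})P^2 .
\end{equation}

We claim that $M=\sup_{\theta\in S(0)}\|\theta\|$ is finite. Otherwise there are $\theta_j\in S(0)$ with $\|\theta_j\|\to\infty$ and $\theta_j/\|\theta_j\|\to e$. For any fixed $\theta\in S(e/2)$ we then get the contradiction
\[
0\le\limsup_j\frac{\langle m(\theta_j)-m(\theta),\theta_j-\theta\rangle}{\|\theta_j\|}\le2\kappa-\tfrac12<0 .
\]
If $M=0$, take $u=p=0$, $\rho=0$ and any $u'$ of norm $\frac12$. This works because $0\notin S(u')$. If $M>0$, rescale so that $S(0)$ contains a unit vector $e$ and $M\le1.1$. There are two cases.

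\emph{Case 1: some $\theta_0\in\Theta$ has $\|m(\theta_0)\|\le8\kappa$ and $\|\theta_0\|>\frac32$.} Take
\[
u=p=0,\qquad\rho=1.1,\qquad u'=m(\theta_0)+2\kappa\,\theta_0/\|\theta_0\| .
\]
Then $\|u'\|\le10\kappa=\frac12$, and the condition on $S(u)$ holds since $M\le\rho$. For $\theta\in S(u')$, Eq.~\eqref{eq:out} with direction $\theta_0/\|\theta_0\|$, $k=2$ and $P=\|\theta_0\|$ gives $\|\theta\|^2\ge\frac{27}{16}>\frac65\rho^2$.

\emph{Case 2: $\|m(\theta)\|\le8\kappa$ implies $\|\theta\|\le\frac32$.} Take
\[
u=m(0)-6\kappa e,\qquad u'=m(e)+6\kappa e,\qquad p=-2e,\qquad\rho^2=\tfrac{29}4 .
\]
Both $u$ and $u'$ have norm at most $7\kappa$. If $\theta\in S(u)$, then $\|m(\theta)\|\le8\kappa$, so $\|\theta\|\le\frac32$. Eq.~\eqref{eq:cone} with $\theta_0=0$, direction $-e$ and $k=6$ gives $\langle\theta,e\rangle\le\frac14$. Hence $\|\theta-p\|^2\le\frac94+1+4=\rho^2$. If $\theta\in S(u')$, then Eq.~\eqref{eq:out} with $\theta_0=e$, $k=6$ and $P=3$ gives $\|\theta-p\|^2\ge\frac{35}4>\frac65\cdot\frac{29}4$.
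\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mirror}]
By convexity, $\phi(z)-\phi(z')\ge g(z'-z)$ whenever $z\le z'\le\frac12$. So for a unit vector $x_t$ and $\|v\|\le\frac12$,
\begin{equation}\label{eq:pay}
x_t^T(v-w_t)\ge0\quad\Longrightarrow\quad f_t(w_t)-f_t(v)\ge g\,x_t^T(v-w_t).
\end{equation}
Take $u,u',p,\rho$ from Lemma~\ref{lem:sep}. Since $\phi$ decreases on $[-\frac12,\frac12]$, we have $|f_t(u)-f_t(u')|\le\Gamma$. Put
\[
a=\frac g{20},\qquad\epsilon=\frac1{\sqrt{6T}},\qquad n_0=\frac{a\epsilon T}{a+\Gamma}<T .
\]
To \emph{push toward} a point $v$ means to choose a unit vector $x_t$ with $x_t^T(v-w_t)=\|v-w_t\|$. The adversary begins by pushing toward $u'$. By Eq.~\eqref{eq:pay}, each such round has nonnegative regret against $u'$, and regret at least $a$ if $\theta_t\notin S(u')$. Let $n\le T$ be the number of rounds completed before the dual iterate first lies in $S(u')$, with $n=T$ if it never does.

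If $n\ge n_0$, the adversary keeps pushing toward $u'$ until round $T$. Then $R_T(u')\ge an_0$.

If $n<n_0$, it chooses $x_t$ for each $t>n$ by Lemma~\ref{lem:step}, with $\theta=\theta_t$ and $v=u-w_t$. Since $(1-\epsilon^2)^T\ge\frac56$ and $\theta_{n+1}\in S(u')$, induction gives
\[
\|\theta_t-p\|^2\ge(1-\epsilon^2)^{t-n-1}\|\theta_{n+1}-p\|^2>\rho^2\qquad(n<t\le T).
\]
Thus $\theta_t\notin S(u)$, and by Eq.~\eqref{eq:pay} each of these rounds has regret at least $a\epsilon$ against $u$. Each of the first $n$ rounds has regret at least $a-\Gamma$ against $u$. Therefore
\[
R_T(u)\ge n(a-\Gamma)+(T-n)a\epsilon\ge a\epsilon T-\Gamma n_0=an_0 .
\]
Finally, $an_0=g^2\sqrt T/(20\sqrt6\,(g+20\Gamma))$ and $20\sqrt6<49$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:simplex}]
We use the standard embedding of a cube by product distributions. Index $4^k$ of the coordinates by $\sigma\in\{-1,1\}^{2k}$. For $j\le k$, let $J_j\in\R^{d\times2}$ have row $(\sigma_{2j-1},\sigma_{2j})/\sqrt2$ at index $\sigma$, and zero rows elsewhere. Then $\|J_j\bar x\|_\infty\le\|\bar x\|$.

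Split the rounds into $k$ blocks, each of length at least $\lfloor T/k\rfloor\ge T/(2k)$. Let $\theta^{(j)}$ be the dual iterate at the start of block $j$. In that block use features $x_t=J_j\bar x_t$. The vectors $J_j^Tw_t$ are then the iterates of a planar scalar mirror method with features $\bar x_t$ and monotone link
\[
\bar\theta\mapsto J_j^T\,m(\theta^{(j)}+J_j\bar\theta).
\]
Theorem~\ref{thm:mirror} forces regret at least $c_\phi\sqrt{T/(2k)}$ in this block, against some $\bar u_j\in\R^2$ of norm at most $\frac12$. Let $u$ be the product distribution on $\{-1,1\}^{2k}$ with mean $\sqrt2(\bar u_1,\dots,\bar u_k)$. Then $J_j^Tu=\bar u_j$ for all $j$, so the regrets of the blocks add up to $R_T(u)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
For the lower bound, fix $\|u\|=U$ and put $a=U/\sqrt T$. As long as $\|u-w_t\|\ge a$, choose a unit vector $x_t$ with $x_t^T(u-w_t)=a$, and set $y_t=x_t^Tu+E$. Any move along $x_t$ decreases $\|u-w_t\|^2$ by at most $a^2$. Hence $\|u-w_t\|^2\ge U^2-(t-1)a^2\ge a^2$ for all $t\le T$. Every round has regret $Ea+a^2/2$, for a total of $UE\sqrt T+U^2/2$.

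For the upper bound we follow \cite{clw}. Put $\gamma=U/(U+E\sqrt T)$, $e_t=y_t-x_t^Tw_t$ and $\bar e_t=y_t-x_t^Tu$. The gradient step $w_{t+1}=w_t+\gamma e_tx_t$ is also the Euclidean FIOL step with $\eta_t=\gamma/(1-\gamma\|x_t\|^2)$. It satisfies
\[
\|w_t-u\|^2-\|w_{t+1}-u\|^2\ge2\gamma e_t(e_t-\bar e_t)-\gamma^2e_t^2\ge\gamma\Big(e_t^2-\frac{\bar e_t^2}{1-\gamma}\Big).
\]
Summing gives $2R_T(u)\le U^2/\gamma+\gamma E^2T/(1-\gamma)=2UE\sqrt T+U^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:proj}]
Let $\alpha$ be the strong convexity constant of $\psi$ in $\|\cdot\|$. Put $\theta_t=\nabla\psi(w_t)$, $p=\nabla\psi(u)$ and $\rho=\alpha\min\{\|w_1-u\|,\operatorname{dist}(u,\partial\Omega)\}>0$. Choose $x_t$ by Lemma~\ref{lem:step} with $\theta=\theta_t$, $v=u-w_t$ and $\epsilon=1/\sqrt{6T}$.

If $t=1$ or $w_t\in\partial\Omega$, strong convexity gives $\|\theta_t-p\|\ge\rho$. Otherwise $w_t$ is interior, and its optimality condition gives $\theta_t\in\theta_{t-1}+\R x_{t-1}$. By induction, $\|\theta_t-p\|^2\ge(1-\epsilon^2)^{t-1}\rho^2\ge\frac56\rho^2$ for $t\le T$. By continuity of $\nabla\psi$ at $u$, this implies $\|w_t-u\|\ge\kappa$ for some $\kappa>0$ independent of $T$. Eq.~\eqref{eq:pay} now gives $R_T(u)\ge g\kappa\sqrt{T/6}$.
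\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Put $\epsilon=1/\sqrt n$, so that $\mu\le\epsilon\rho/12$. Let $e$ be a unit vector along the segment. Of the two points of the segment at distance $3\rho$ from its midpoint, choose one, $c$, with $\|w_1-c\|\ge3\rho$. The segment contains $c+se$ for all $|s|\le7\rho$. The comparator is $u=c+\rho e$.

Let $\zeta(v)$ be the length of the component of $v$ orthogonal to $e$. Projecting onto the segment gives
\begin{equation}\label{eq:osc}
|r(c+v)-r(c+v')|\le\mu+\tfrac1{40}(\zeta(v)+\zeta(v'))\qquad\text{if }\|v\|,\|v'\|\le7\rho .
\end{equation}
All features will be unit vectors and all labels will be $1$. Since $\|u\|\le\frac14$, convexity gives
\begin{equation}\label{eq:pay2}
x_t^T(u-w_t)\ge0\quad\Longrightarrow\quad f_t(w_t)-f_t(u)\ge\tfrac34x_t^T(u-w_t).
\end{equation}

Consider a round in which $v=w_t-c$ has length $\nu\ge2\rho$, and drop the index $t$ from $x,\xi,h,\eta$. Write $\zeta=\zeta(v)$, $\Delta=\eta(\xi x-h)$ and $v^+=v+\Delta$. We will choose $x$ so that, for every step size,
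\begin{equation}\label{eq:round}
F_t(w_t)-F_t(u)\ge\epsilon\rho/4\qquad\text{and}\qquad\|v^+\|^2\ge\min\{\nu^2,9\rho^2\}-5\epsilon^2\rho^2 .
\end{equation}
For the second inequality we may assume $\|v^+\|<3\rho$. As $\rho\le1/60$, this gives $\|w_{t+1}\|\le\frac14$, and hence
\begin{equation}\label{eq:xi}
\tfrac34\le\xi\le\tfrac54,\qquad\|\Delta\|\ge\eta(\xi-\tfrac1{40})\ge\tfrac23\eta .
\end{equation}

Let $\tau$ be the normalized projection of $e$ onto $v^\perp$, or any unit vector in $v^\perp$ if $\zeta=0$. Then $\tau^Te=\zeta/\nu$. We use $x=\sqrt{1-k^2}\,\tau+kv/\nu$ for a suitable $k$, so that $x^Tv=k\nu$ and
\begin{equation}\label{eq:gain}
x^T(u-w_t)=\sqrt{1-k^2}\,\frac{\rho\zeta}\nu-k\nu\Big(1-\frac{\rho\,e^Tv}{\nu^2}\Big).
\end{equation}

\emph{Case 1: $\nu\ge4\rho$.} Take $k=-\frac12$. Then Eq.~\eqref{eq:gain} is at least $(\nu-\rho)/2$, and the regret of the round is at least $\frac38(\nu-\rho)-\frac1{40}(\nu+\rho)\ge\rho$. If $\|v^+\|<3\rho$, then Eq.~\eqref{eq:xi} gives
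\[
-\Delta^Tv\le\eta\big(\tfrac\xi2+\tfrac1{40}\big)\nu\le\tfrac35\eta\big(\xi-\tfrac1{40}\big)\nu\le\tfrac35\|\Delta\|\nu .
\]
This implies $\|v^+\|^2\ge\frac{16}{25}\nu^2>9\rho^2$, a contradiction. So Eq.~\eqref{eq:round} holds.

\emph{Case 2: $2\rho\le\nu<4\rho$.} Take $k=(\zeta/10-\epsilon\rho)/\nu$, so that $|k|\le\frac12$. The last factor in Eq.~\eqref{eq:gain} lies in $[\frac12,\frac32]$. Therefore
\[
x^T(u-w_t)\ge\frac\zeta5-\frac{3\zeta}{20}+\frac{\epsilon\rho}2=\frac\zeta{20}+\frac{\epsilon\rho}2 .
\]
By Eqs.~\eqref{eq:osc} and \eqref{eq:pay2}, the regret of the round is at least $\frac3{80}\zeta+\frac38\epsilon\rho-\mu-\frac1{40}\zeta\ge\epsilon\rho/4$.

Now suppose $\|v^+\|<3\rho$, so that $\|v^++v\|\le7\rho$. The subgradient inequality and Eq.~\eqref{eq:osc} give
\begin{equation}\label{eq:hv}
h^Tv\le r(c+v^++v)-r(c+v^+)\le\mu+\tfrac1{40}(3\zeta+2\|\Delta\|).
\end{equation}
It follows that
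\begin{align*}
\|v^+\|^2-\nu^2&=\|\Delta\|^2+2\eta(\xi k\nu-h^Tv)\\
&\overset{\cn1}\ge\|\Delta\|^2-2\eta\big(\tfrac43\epsilon\rho+\tfrac1{20}\|\Delta\|\big)
\overset{\cn2}\ge\tfrac{17}{20}\|\Delta\|^2-4\epsilon\rho\|\Delta\|\ge-5\epsilon^2\rho^2 .
\end{align*}
Here $\cn1$ uses Eq.~\eqref{eq:hv}, $\xi k\nu\ge\frac3{40}\zeta-\frac54\epsilon\rho$ and $\mu\le\epsilon\rho/12$, and $\cn2$ uses $\eta\le\frac32\|\Delta\|$. So Eq.~\eqref{eq:round} holds in this case too.

By induction, $\|w_t-c\|^2\ge9\rho^2-5(t-1)\rho^2/n\ge4\rho^2$ for $t\le n$. The construction thus applies in each of the first $n$ rounds, and gives regret at least $\rho\sqrt n/4$. In the remaining rounds the adversary pushes toward $u$. By Eq.~\eqref{eq:pay2}, each such round satisfies
\begin{equation}\label{eq:pad}
F_t(w_t)-F_t(u)\ge\big(\tfrac34-\tfrac1{40}\big)\|u-w_t\|\ge0 ,
\end{equation}
which completes the proof.
\end{proof}

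\begin{proof}[Proof of Theorem~\ref{thm:norm}(a)]
Choose $s$ such that $q=\min\{s\sqrt T,s^2/\omega(s)\}\ge0.9\,Q(T)$.

Suppose first that $s<12\omega(s)$, so that $q<24$. Push toward a fixed $u$ of norm $\frac14$ in every round, with labels $1$. Eq.~\eqref{eq:pad} applies to this $u$, and the first round alone gives $R_T\ge1/6$. This exceeds the claimed bound.

Now suppose $s\ge12\omega(s)$, and let $v,v'$ attain $\omega(s)$. Every $w\in[v,v']$ has $r(w)\le1$. Averaging $w$ with its reflection about the midpoint gives $1-\omega(s)\le(r(w)+1)/2$. So $r$ varies by at most $2\omega(s)$ on $[v,v']$.

Scale this segment by $\lambda_0/6$. It then lies in the ball of radius $1/6$ and has length at least $\lambda_0s/(6\lambda)$. Apply Lemma~\ref{lem:flat} to a subsegment, with
\[
\rho=\frac{\lambda_0s}{120\lambda},\qquad\mu=\frac{\lambda_0\,\omega(s)}3,\qquad n=\Big\lfloor\min\Big\{T,\Big(\frac s{12\omega(s)}\Big)^2\Big\}\Big\rfloor\ge1 .
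\]
Its hypothesis holds because $12\mu\sqrt n\le\lambda_0s/3\le\rho$. Since $s\sqrt n\ge q/(12\sqrt2)$, we obtain
\[
R_T\ge\frac{\lambda_0\,q}{5760\sqrt2\,\lambda}\ge\frac{\lambda_0}{10^4\lambda}Q(T).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cubic}]
Since $F_t(0)\le\frac12$, we have $r(u)\le\frac12$ and $\|u\|\le D$. If $\|w_{t+1}\|>D$, then $g_t^Tw_{t+1}\ge F_t(w_{t+1})-F_t(0)>0$, so $\|w_t\|=\|w_{t+1}+\eta_tg_t\|>D$. As $w_1=0$, all iterates have norm at most $D$. Hence $|\xi_t|,\|g_t\|\le G$.

Fix $t$, write $w=w_{t+1}$, and drop the index from $x,\xi,h,g,\eta$. A subgradient of a norm satisfies $h^Tw=r(w)$ and $h^Tv\le r(v)$ for all $v$. Therefore
\[
E_t=\tfrac12a^2+b,\qquad\text{where }a=x^T(w-u),\quad b=r(u)-h^Tu\ge0 .
\]
Let $e=w/\|w\|$ if $w\ne0$. If $w=0$, let $e$ be a unit vector with $u=\|u\|e$. We split $w-u$ into a radial and an angular part:
\[
w-u=ze+q,\qquad z=\|w\|-\|u\|,\qquad q=\|u\|e-u .
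\]

\emph{The angular part.} If $w=0$ or $u=0$, then $q=0$. Otherwise put $v=w/r(w)$, $v'=u/r(u)$ and $s=r(v-v')$. From
\[
\tfrac12(1+h^Tv')\le r\big(\tfrac12(v+v')\big)\le1-\omega(s)
\]
we get $b\ge2r(u)\omega(s)$. The inequality $\big\|v/\|v\|-v'/\|v'\|\big\|\le2\|v-v'\|/\|v'\|$ gives $\|q\|\le2r(u)s/\lambda_0$. Using $2r(u)\le1$ and Eq.~\eqref{eq:Qs}, we conclude that in all cases
\begin{equation}\label{eq:ang}
\lambda_0^2\|q\|^2\le Q(t)\,b+Q(t)^2/t .
\end{equation}

\emph{The radial part.} The function $\chi(\ell)=\frac13(\ell-\|u\|)^3$ is increasing, and $|\chi''|\le4D$ on $[-D,D]$. Also $\|w_t\|\ge e^Tw_t=\|w\|+\eta\,e^Tg$. Taylor's formula at $\|w\|$ gives
\begin{equation}\label{eq:taylor}
H_t\ge\chi(e^Tw_t)\ge H_{t+1}+\eta z^2e^Tg-2DG^2\eta^2 .
\end{equation}
If $w\ne0$, then $h^Te=r(e)\ge\lambda_0$. If $w=0$, then $z^2h^Te=\|u\|(r(u)-b)$. In both cases $z^2h^Te\ge\lambda_0z^2-Db$. Thus
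\[
z^2e^Tg\overset{\cn1}=z^2h^Te-\xi z(a-x^Tq)\overset{\cn2}\ge\frac{\lambda_0}2z^2-Db-\frac{G^2}{\lambda_0}(a^2+\|q\|^2),
\]
where $\cn1$ uses $z\,x^Te=a-x^Tq$ and $\cn2$ uses Young's inequality. Together with Eq.~\eqref{eq:taylor}, this yields
\[
\frac{\lambda_0}2z^2\le\frac{H_t-H_{t+1}}\eta+2DG^2\eta+Db+\frac{G^2}{\lambda_0}(a^2+\|q\|^2).
\]
Substitute this bound and Eq.~\eqref{eq:ang} into $V_{t+1}\le2z^2+2\|q\|^2$. Since $a^2\le2E_t$, $b\le E_t$ and $Q(t)\ge1$, we obtain Eq.~\eqref{eq:cubic}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}(b)]
Put $L=4/\lambda_0$ and $c=\min\{1/K,\,1/(2LD)\}$. Define the step sizes by
\[
\sigma_t=\frac c{Q(t)},\qquad A_1=\sigma_1,\qquad A_{t+1}=A_t+\sigma_t,\qquad\eta_t=\frac1{A_t}.
\]
The properties of $Q$ listed after Eq.~\eqref{eq:Q} give $t\sigma_t\le A_t\le ct$ and $0\le\sigma_t-\sigma_{t+1}\le\sigma_t/t$.

Let $W_t=\sigma_tA_t$. Then $W_{t+1}-W_t=\sigma_t\sigma_{t+1}-(\sigma_t-\sigma_{t+1})A_t$ is a difference of two numbers in $[0,c\sigma_t]$. Also $|H_t|\le DV_t$. Hence
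\[
L\,|W_{t+1}-W_t|\,|H_{t+1}|\le\tfrac12\sigma_tV_{t+1}.
\]
Multiplying Eq.~\eqref{eq:cubic} by $\sigma_t$ and using this bound and $Kc\le1$, we get
\begin{equation}\label{eq:amort}
\tfrac12\sigma_tV_{t+1}\le L(W_tH_t-W_{t+1}H_{t+1})+\eta_t+E_t+Q(t)/t .
\end{equation}
Define $P_t=\frac12A_tV_t+LW_tH_t$. Since $L\sigma_tD\le\frac12$, we have $0\le P_t\le A_tV_t$. Now
\begin{align*}
F_t(w_t)-F_t(u)&\overset{\cn1}\le G^2\eta_t+g_t^T(w_{t+1}-u)-E_t\\
&\overset{\cn2}\le G^2\eta_t+\tfrac12A_tV_t-\tfrac12A_{t+1}V_{t+1}+\tfrac12\sigma_tV_{t+1}-E_t\\
&\overset{\cn3}\le P_t-P_{t+1}+(G^2+1)\eta_t+Q(t)/t .
\end{align*}
Here $\cn1$ uses the definition of $E_t$ and the fact that $F_t$ is $G$-Lipschitz on the ball of radius $D$. Step $\cn2$ follows by expanding $V_t=\|w_{t+1}-u+\eta_tg_t\|^2$, and $\cn3$ is Eq.~\eqref{eq:amort}. Finally, $\eta_t\le Q(t)/(ct)$ and $P_1\le cD^2$, so summing gives
\[
R_T\le cD^2+\Big(1+\frac{G^2+1}c\Big)\sum_{t=1}^T\frac{Q(t)}t .
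\]
The sum is at least $1$, so it absorbs the constant term.
\end{proof}

\end{document}
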